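\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Sharp posterior convergence rates for the screened beta-mixture prior without a beta-min condition or eigenvalue truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The screened beta-mixture prior sets to zero the covariances with small sample correlations and puts horseshoe priors on the others. For a covariance matrix with $s_0$ nonzero entries above the diagonal, its posterior is known to converge at the rate $(p+s_0)\log p/n$ in squared Frobenius norm. That result needs $p<n$, a beta-min condition, and a truncation of the eigenvalues in the prior.
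We improve the rate to $(p+s_0+s_{\rm w}\log p)/n$, where $s_{\rm w}\le s_0$ counts the weak signals, and we allow $\log p=o(n)$.
For the selection-consistent screening threshold, neither the beta-min condition nor the truncation is needed when $s_0$ is below an explicit level $s_*\asymp n/\log p$.
This level is sharp, including its constant.
Above $4s_*$, the worst-case rate of the truncated posterior is exactly $p/n+\min(s_0\sqrt{\log p/n},\,p)$.
The main tool is an oracle inequality that holds simultaneously for all screening sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a data matrix $\bfX_n=(X_1,\ldots,X_n)^T$ with independent rows
\begin{equation}\label{model}
X_i\mid\Sigma\ \sim\ N_p(0,\Sigma),\qquad i=1,\ldots,n.
\end{equation}
The dimension $p$ grows with $n$ and may be far larger than $n$. The true covariance matrix $\Sigma_0$ has at most $s_0$ nonzero entries above the diagonal. All rates below refer to the squared Frobenius norm unless stated otherwise.

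Frequentist estimators for this problem include thresholding \citep{bickel,cai} and penalized likelihood \citep{lam}. For a known unit diagonal, \citet{rigollet} showed that soft thresholding attains the rate $s_0\log p/n$ however small the nonzero entries are, and they proved a corresponding lower bound. Thresholding can destroy positive definiteness \citep{guillot,damase}. \citet{xue} avoid this through a convex constraint, which lets the support differ from the thresholded one.

Among Bayesian methods, \citet{wang} used spike and slab priors. \citet{bm} introduced the beta-mixture prior and obtained the rate $(p+s_0)\log p/n$. Rates of the same form are known for precision matrices \citep{banerjee,sagar}. For $p\gg n$, spectral norm rates are available in factor models \citep{pati} and for post-processed inverse-Wishart draws \citep{ppp}.

The closest work is \citet{sbm}. To make computation feasible for large $p$, they first discard the entries with small sample correlations, which gives the screened beta-mixture (SBM) prior. Their Theorem 4.3 gives the rate $(p+s_0)\log p/n$ under three restrictions. The dimension satisfies $p\asymp n^\beta$ with $\beta<1$, and $(p+s_0)\log p=o(n)$. Every nonzero correlation is large enough to survive the screening. Finally, the prior is confined to matrices with eigenvalues in $(\epsilon,1/\epsilon)$ for a fixed $\epsilon>0$. The method, however, is meant for $p>n$ and is run with $\epsilon=0$.

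In this paper, we keep the SBM prior as it is and strengthen that theorem. The factor $\log p$ is removed from the diagonal and from all strong signals, and $p$ may be exponentially large (Theorem \ref{thm:rate}). We show that the untruncated posterior bounds its own eigenvalues (Theorem \ref{thm:trunc}). We also find the exact sparsity level up to which the beta-min condition can be dropped. Beyond it, screening and positive definiteness together force a slower rate (Theorem \ref{thm:critical}). The upper bounds come from an oracle inequality that allows the screening set to depend on the data in any way (Theorem \ref{thm:oracle}).

Section \ref{sec:prior} recalls the prior, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} describes the cases left open. All proofs are in the appendices.

\section{Screening and the Beta-Mixture Prior}\label{sec:prior}

\subsection{Screening procedure}

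Let $\calI=\{(j,k):1\le j<k\le p\}$ and $L=\log(n\vee p)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The support of a symmetric matrix is $S_0(\Sigma)=\{(j,k)\in\calI:\sigma_{jk}\ne0\}$, and $S_0=S_0(\Sigma_0)$. Subsets of $\calI$ are also viewed as graphs on $\{1,\ldots,p\}$.

Let $\hat\rho_{jk}$ and $\rho_{0,jk}$ be the correlations associated with $\hat\Sigma=\bfX_n^T\bfX_n/n$ and with $\Sigma_0=(\sigma_{0,jk})$. For a threshold $r\ge0$, the screening retains
\[
\hat S_r=\{(j,k)\in\calI:|\hat\rho_{jk}|>r\}.
\]

\subsection{Screened beta-mixture prior}

Let $h$ be the horseshoe density with scale $\tau$, that is, the mixture of $N(0,\tau^2\psi/(1-\psi))$ over $\psi\sim{\rm Beta}(1/2,1/2)$. For $S\subseteq\calI$, let $\pi^u_S$ be the law of a symmetric matrix with independent entries on and above the diagonal. The diagonal entries are exponential with rate $\lambda/2$, the entries in $S$ have density $h$, and the others are zero. For $0\le\epsilon<1$, put
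\[
\calU(\epsilon)=\{\Sigma=\Sigma^T:\epsilon<\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)<1/\epsilon\},
\qquad \pi_S=\pi_S^u\{\,\cdot\mid\calU(\epsilon)\}.
\]
Thus $\calU(0)$ is the whole positive definite cone. The SBM prior of \citet{sbm} is $\pi_r=\pi_{\hat S_r}$, and its posterior under \eqref{model} is $\pi_r(\cdot\mid\bfX_n)$. We call it truncated if $\epsilon>0$. The parameter space is
\[
\calU(s_0,\epsilon_0)=\{\Sigma\in\calU(\epsilon_0):|S_0(\Sigma)|\le s_0\},\qquad 0\le s_0\le p(p-1)/2 .
\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Posterior convergence rate}

The quantities $p,s_0,r,\tau$ and $\Sigma_0$ may depend on $n$. We use the following conditions.

\begin{enumerate}
\item[\bf (A1)] $\Sigma_0\in\calU(s_0,\epsilon_0)$ for a constant $0<\epsilon_0<1$, $\log n=O(\log p)$ and $\log p=o(n)$.

\item[\bf (A2)] $\lambda>0$ and $0\le\epsilon<\epsilon_0$ are constants, and $e^{-AL}\le\tau\le n^{-1/2}$ for a constant $A>0$. Moreover, either
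\begin{enumerate}
\item[(a)] $r\ge2\sqrt{L/n}$, or
\item[(b)] $\tau(p+\sqrt n)\lesssim(p+s_0)p^{-2-\gamma}$ for a constant $0<\gamma<1$.
\end{enumerate}

\item[\bf (A3)] At least one of the following holds:
\begin{enumerate}
\item[(a)] $r\lesssim\sqrt{L/n}$, $s_0=o(n)$ and $\limsup 2s_0r^2<\epsilon_0^2(\epsilon_0-\epsilon)^2$;
\item[(b)] $r\lesssim\sqrt{L/n}$, and the maximum degree of $S_0$ is $o(\sqrt{n/L})$;
\item[(c)] $|\rho_{0,jk}|\ge r+C_{\min}\sqrt{L/n}$ for all $(j,k)\in S_0$ and a constant $C_{\min}>2$.
\end{enumerate}

\item[\bf (A4)] If $\epsilon=0$, then either
\begin{enumerate}
\item[(a)] $r\ge2\sqrt{L/n}$, and the largest number of edges in a connected component of $S_0$ is $O(n/L)$, or
\item[(b)] $(p+s_0)L=O(n)$ and $\tau=o(\sqrt n\,p^{-5/2})$.
\end{enumerate}
\end{enumerate}

Condition (A2) asks that the null entries be suppressed, either by the screening or by a small global scale. Condition (A3) ensures that $\Sigma_0$ stays well conditioned when the screened entries are deleted. Its first two alternatives put no lower bound on the signals. Condition (A4) is empty for the truncated prior.

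For $K>0$, define the number of weak signals by
\[
s_{\rm w}(K)=\#\big\{(j,k)\in S_0:|\rho_{0,jk}|\le r+K\sqrt{L/n}\big\}\le s_0 .
\]

\begin{theorem}[Posterior convergence rate]\label{thm:rate}
Under model \eqref{model} and conditions (A1)--(A4), there are constants $K,M>0$ such that
\[
\pi_r\Big\{\|\Sigma-\Sigma_0\|_F^2\ge M\,\frac{p+s_0+s_{\rm w}(K)\log p}{n}\ \Big|\ \bfX_n\Big\}\longrightarrow0
\quad\text{in $\bbP_0$-probability.}
\]
\end{theorem}

We compare this with Theorem 4.3 of \citet{sbm}, taking $\lambda$ fixed and $\epsilon<\epsilon_0$ as their proof does. They assume $p\asymp n^\beta$ with $0<\beta<1$, $(p+s_0)\log p=o(n)$, $1\lesssim\tau p^2\sqrt n\lesssim\sqrt{s_0\log p}$, and a beta-min condition that implies (A3c). These give $\tau=o(p^{-2})$ and, for small $\gamma$,
\[
\tau(p+\sqrt n)\lesssim p^{-2}\sqrt{s_0\log p}\,(1+p/\sqrt n)\lesssim\sqrt{s_0p}\;p^{-2-\gamma}.
\]
Hence their assumptions imply (A1), (A2b), (A3c) and (A4b). Under those same assumptions, the rate therefore improves to $(p+s_0\log p)/n$ at worst, and it also holds for $\epsilon=0$. If there are no weak signals, it improves to $(p+s_0)/n$, the parametric rate for a known support.

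The main special case is the threshold for which \citet{sbm} prove selection consistency. Let
\begin{equation}\label{critical}
r=C_{\rm th}\sqrt{L/n}\ \text{ for a constant }C_{\rm th}\ge2,
\qquad s_*=\frac{\epsilon_0^2(\epsilon_0-\epsilon)^2}{2r^2}.
\end{equation}
If $\limsup s_0/s_*<1$, then (A2a), (A3a) and (A4a) all hold. The rate $(p+s_0\log p)/n$ is then attained with $\log p=o(n)$, with no beta-min condition, and with or without truncation. The default scale $\tau=\sqrt{\log p}/(p\sqrt n)$ of \citet{sbm} is allowed, and for $\epsilon=0$ the procedure uses neither $s_0$ nor $\epsilon_0$. If also $s_0\le p^{2-c}$ for some $c>0$, this rate is minimax. The term $p/n$ is necessary by Theorem 3.2 of \citet{bm}. The term $s_0\log p/n$ is necessary by Theorem 1 of \citet{rigollet}, whose test matrices can be taken arbitrarily close to the identity in spectral norm.

\citet{sbm} observed in simulations that a small $\epsilon$ and $\epsilon=0$ give the same posterior. The next theorem proves this, and it supplies the case $\epsilon=0$ of Theorem \ref{thm:rate}.

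\begin{theorem}[Removal of the truncation]\label{thm:trunc}
Under model \eqref{model} and conditions (A1)--(A4) with $\epsilon=0$, every sufficiently small constant $\epsilon'>0$ satisfies
\[
\bbP_0\Big[\pi_r\{\Sigma\notin\calU(\epsilon')\mid\bfX_n\}\le pe^{-n}\Big]\longrightarrow1 .
\]
On this event, the posteriors with $\epsilon=0$ and $\epsilon=\epsilon'$ are within $pe^{-n}$ in total variation.
\end{theorem}

\subsection{The critical sparsity level}

We next show that $s_*$ cannot be increased, and we find the rate well above it.

\begin{theorem}[Sharpness of $s_*$]\label{thm:critical}
Let $r$ and $s_*$ be as in \eqref{critical}. Assume (A2), $\log n=O(\log p)$ and $\log p=o(n)$.
\begin{enumerate}
\item[(i)] Let $0<b\le1$ and $\liminf s_0/s_*>(1-\sqrt b/2)^{-2}$. There are a constant $c>0$ and a sequence $\Sigma_0\in\calU(s_0,\epsilon_0)$ such that, with $\bbP_0$-probability tending to one, every $\Sigma\in\calU(\epsilon)$ with $S_0(\Sigma)\subseteq\hat S_r$ satisfies
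\[
\|\Sigma-\Sigma_0\|_F^2\ge c\,r^{1-b}\min(s_0r,\,p).
\]
\item[(ii)] If $\epsilon>0$, there is a constant $M$ such that, for any $s_0$ and any sequence $\Sigma_0\in\calU(s_0,\epsilon_0)$,
\[
\pi_r\Big[\|\Sigma-\Sigma_0\|_F^2\ge M\Big\{\frac pn+\min(s_0r,\,p)\Big\}\ \Big|\ \bfX_n\Big]\longrightarrow0
\quad\text{in $\bbP_0$-probability.}
\]
\end{enumerate}
\end{theorem}

Part (i) applies with some $b>0$ as soon as $\liminf s_0/s_*>1$, and with $b=1$ when $\liminf s_0/s_*>4$. In the second case it shows, together with the minimax bound $p/n$, that the rate in (ii) is exact.

For example, let $p=n$. If $s_0\sim0.99s_*$, the posterior loss is bounded. If $s_0\sim1.01s_*$, it can grow as a power of $n$, and if $s_0\sim5s_*$, it can be of order at least $\sqrt{n/\log n}$. In all three cases, projecting a thresholded sample covariance onto the closure of $\calU(\epsilon_0)$ gives a bounded loss. The deterioration is thus caused by requiring positive definiteness on the screened support, and no other prior on that support avoids it.

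Our construction uses regular expander graphs. These were also used by \citet{kumar} against covariance thresholding in sparse principal component analysis.

\subsection{An oracle inequality for arbitrary screening sets}

The theory of \citet{ggv}, used in the earlier proofs, concerns a nonrandom prior and a vanishing Hellinger rate. Here the prior depends on the data, its support may exclude $\Sigma_0$, and the rate may diverge. The following finite-sample result allows all three.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Fix $0<\epsilon<\epsilon_1<\epsilon_0<1$, $\lambda>0$, $A>0$ and $1/2<\alpha<1$. There are $K_0,M>0$, depending only on these constants, with the following property. Let $n\ge3$, $L\le n$, $e^{-AL}\le\tau\le n^{-1/2}$ and $\Sigma_0\in\calU(\epsilon_0)$. Let $T\subseteq\calI$ be a nonrandom, possibly empty, set on which $|\sigma_{0,jk}|\ge K_0\sqrt{L/n}$. Define
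\begin{align*}
\kappa(S)&=\min\big[\,|S\setminus T|\,L,\ p^2\{\tau(p+\sqrt n)\}^\alpha\,\big],\\
\calR(S,\Gamma)&=n\|\Gamma-\Sigma_0\|_F^2+p+|T|+|S_0(\Gamma)\setminus T|\,L+\kappa(S).
\end{align*}
With $\bbP_0$-probability at least $1-4e^{-p}$,
\[
\pi_S\big\{n\|\Sigma-\Sigma_0\|_F^2\ge M\,\calR(S,\Gamma)\mid\bfX_n\big\}\le e^{-\calR(S,\Gamma)}
\]
simultaneously for all $S\supseteq T$ and all $\Gamma\in\calU(\epsilon_1)$ with $S_0(\Gamma)\subseteq S$.
\end{theorem}

With $T=\emptyset$, this covers every data-driven screening rule, such as a quantile of the sample correlations. No union bound over the $2^{p(p-1)/2}$ sets is paid. Instead, we round the entries at random, as in Maurey's empirical method \citep{pisier}, after which one nonrandom measure dominates all the priors $\pi_S^u$. The resulting sum is bounded through a fractional moment, as in \citet{walker}. \citet{donnet} give a different reduction from data-dependent to fixed priors.

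\section{Discussion}\label{sec:disc}

Below the level $s_*$, the SBM posterior with threshold \eqref{critical} attains the rate of thresholding estimators for $p\gg n$, and it needs no truncation or beta-min condition. Above that level, the discarded entries can jointly be essential for positive definiteness, although each is below the threshold.

Two questions remain open. For $\epsilon=0$, our upper bounds do not cover connected graphs with far more than $n/\log p$ edges, or thresholds below $2\sqrt{L/n}$ when $p\log p\gg n$. Also, for $s_*<s_0\le4s_*$, Theorem \ref{thm:critical} shows that the rate deteriorates but does not identify the exact exponent.

\appendix
\section*{Appendix A. Proof of main results}

The letters $c$ and $C$ denote positive constants that may change from line to line. We abbreviate ``with $\bbP_0$-probability tending to one'' as w.h.p. Let $\ell(\Sigma)$ be the log-likelihood ratio of $\Sigma$ to $\Sigma_0$ based on $\bfX_n$, and let $\Delta(\Sigma)=n\|\Sigma-\Sigma_0\|_F^2$.

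Let $E$ be the matrix of discarded covariances: $E_{jk}=\sigma_{0,jk}$ if $j\ne k$ and $|\hat\rho_{jk}|\le r$, and $E_{jk}=0$ otherwise. We take $\alpha=2/(2+\gamma)$, with $\gamma=1/2$ under (A2a). Then (A1) and (A2) imply that, w.h.p.,
\begin{equation}\label{kappa}
\kappa(\hat S_r)\lesssim p+s_0+|S_0\setminus T|\,L .
\end{equation}
Under (A2a), this follows from Lemma \ref{lem:screen}(ii). Under (A2b), the second term in the definition of $\kappa$ is $O\{(p+s_0)^\alpha\}$.

\medskip\noindent
{\bf Proof of Theorem \ref{thm:rate}}.
First let $\epsilon>0$. Take $\epsilon_1$ from Lemma \ref{lem:screen}(iii) and $K_0$ from Theorem \ref{thm:oracle}. Put $K=\max(3,K_0/\epsilon_0)$ and
\[
T=\big\{(j,k)\in\calI:|\rho_{0,jk}|>r+K\sqrt{L/n}\big\},\qquad\Gamma=\Sigma_0-E .
\]
Since $|\sigma_{0,jk}|\ge\epsilon_0|\rho_{0,jk}|$, the set $T$ is admissible in Theorem \ref{thm:oracle}. Also $|T|\le s_0$ and $|S_0\setminus T|=s_{\rm w}(K)$. By Lemma \ref{lem:screen}, w.h.p. we have $T\subseteq\hat S_r$, $\Gamma\in\calU(\epsilon_1)$ and $n\|E\|_F^2\lesssim s_{\rm w}(K)L$. Since $S_0(\Gamma)=S_0\cap\hat S_r$, the bound \eqref{kappa} gives
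\[
p\le\calR(\hat S_r,\Gamma)\lesssim p+s_0+s_{\rm w}(K)L .
\]
Theorem \ref{thm:oracle} yields the claim, because $L\asymp\log p$ and $p\to\infty$.

If $\epsilon=0$, take $\epsilon_1$ from Lemma \ref{lem:screen}(iii) and choose $\epsilon'<\epsilon_1$ in Theorem \ref{thm:trunc}. The argument above applies to the posterior truncated at $\epsilon'$, which is w.h.p. within $pe^{-n}=o(1)$ of the untruncated one. \hfill$\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:trunc}}.
Let $\mathcal G=S_0$ under (A4a) and $\mathcal G=\calI$ under (A4b). Let $\mathcal A_n$ be the event that $\hat S_r\subseteq\mathcal G$, that the conclusion of Lemma \ref{lem:screen}(iii) holds, and that \eqref{kappa} holds with $T=\emptyset$. Then $\bbP_0(\mathcal A_n)\to1$.

For $S\subseteq\mathcal G$, both $\Sigma_0$ and a draw from $\pi_S^u$ are block diagonal along the components of $\mathcal G$. The prior, the likelihood and the positive definiteness constraint factorize over the blocks, and so does the posterior. Fix a component with $q$ vertices and $m$ edges of $\mathcal G$. Until the last step, all matrices, priors and likelihoods refer to this block, while $L$ is unchanged. By (A4), uniformly over the components,
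\begin{equation}\label{block}
qL=O(n),\qquad m\min(1,\tau\sqrt{nq})=o(n).
\end{equation}

\emph{Denominator.} Apply Lemma \ref{lem:den} to the block, with truncation level $\epsilon_1/2$, $T=\emptyset$, $z=n$ and $\Gamma=\Sigma_0-E$. On $\mathcal A_n$, the quantity $\calR(\hat S_r,\Gamma)$ is $O(q+mL)$ under (A4a) and $O(p+s_0L)$ under (A4b). Both are $O(n)$. The factor $\mathfrak a$ in that lemma equals $n^{-q/2}\ge e^{-qL}$. Hence, on $\mathcal A_n$ and outside an event of probability $2e^{-n}$,
\begin{equation}\label{blockden}
\int_{\calU(0)}e^{\ell}\,d\pi^u_{\hat S_r}\ge e^{-C_1n},
\end{equation}
where $C_1$ depends neither on the block nor on $\epsilon'$.

\emph{Choice of $\epsilon'$.} Let $\mathcal E$ be the event that the spectrum of $\hat\Sigma$ lies in $[\epsilon_0/4,4/\epsilon_0]$. The singular values of an $n\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{davidson}. As $q=o(n)$, we get $\bbP_0(\mathcal E^c)\le2e^{-n/32}$ for large $n$.

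For $\epsilon'<\epsilon_0/4$, let $\calK'$ be the convex set of symmetric matrices with spectrum in $[\epsilon',1/\epsilon']$. Any $\Theta$ in its boundary $\partial\calK'$ has a unit eigenvector $v$ with eigenvalue $\theta\in\{\epsilon',1/\epsilon'\}$, and $v^T\hat\Sigma v\sim\theta\chi_n^2/n$ under $\bbP_\Theta$. The Chernoff bound for the tail of $\chi_n^2/n$ beyond $y\neq1$ is $(ye^{1-y})^{n/2}$. So, for every small enough constant $\epsilon'$,
\begin{equation}\label{boundary}
\sup_{\Theta\in\partial\calK'}\bbP_\Theta(\mathcal E)\le e^{-(C_1+4)n}.
\end{equation}
Fix such an $\epsilon'$. The constants below may depend on it.

\emph{Numerator.} Let $\Pi$ be the Frobenius projection onto $\calK'$. It clips the eigenvalues and is $1$-Lipschitz. If $\Sigma\in\calU(0)$ has eigenpairs $(\theta_i,v_i)$, then up to a term free of $\Sigma$,
\[
\ell(\Sigma)=-\frac n2\sum_i\Big(\log\theta_i+\frac{v_i^T\hat\Sigma v_i}{\theta_i}\Big).
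\]
The function $\theta\mapsto\log\theta+y/\theta$ decreases on $(0,y]$ and increases on $[y,\infty)$. Hence $\ell(\Sigma)\le\ell(\Pi\Sigma)$ on $\mathcal E$. Also on $\mathcal E$, the gradient $\frac n2(\Theta^{-1}\hat\Sigma\Theta^{-1}-\Theta^{-1})$ of $\ell$ has Frobenius norm at most $Cn\sqrt q$ throughout $\calK'$.

Let $\Sigma'$ be obtained from $\Sigma$ by replacing each off-diagonal entry $\sigma$ with $\sigma'=\sigma I(nq\sigma^2>1)$. Let $\Psi(\Sigma')$ be a measurably chosen point of the compact set $\partial\calK'$ nearest to $\Pi\Sigma'$. If $\Sigma\in\calU(0)\setminus\calU(\epsilon')$, then $\Pi\Sigma\in\partial\calK'$, so
\[
\|\Psi(\Sigma')-\Pi\Sigma\|_F\le2\|\Pi\Sigma'-\Pi\Sigma\|_F\le2\|\Sigma'-\Sigma\|_F .
\]
For such $\Sigma$, on $\mathcal E$,
\begin{align*}
\ell(\Sigma)&\le\ell\{\Psi(\Sigma')\}+Cn\sqrt q\,\|\Sigma-\Sigma'\|_F\\
&\le\ell\{\Psi(\Sigma')\}+n+C_2\sum_{j<k}\min(1,nq\sigma_{jk}^2).
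\end{align*}
With $\sigma\sim h$, define a measure on the real line by
\[
\mu_1(B)=\bbE\big\{e^{C_2\min(1,nq\sigma^2)}I(\sigma'\in B)\big\}+\bbP(\sigma'\ne0)\,I(0\in B).
\]
Since $\mu_1(\{0\})\ge1$, it dominates the contribution of an entry whether or not that entry is screened out. By Lemma \ref{lem:prior}(a), its total mass is at most
\[
1+C\,\bbE\min(1,nq\sigma^2)\le1+C\min(1,\tau\sqrt{nq}).
\]
Let $\mu$ be the product of the exponential laws on the diagonal and of $\mu_1$ on the $m$ edges. It is nonrandom, and its mass is at most $e^n$ for large $n$ by \eqref{block}. On $\mathcal E$, for all $S\subseteq\mathcal G$,
\[
\int_{\calU(0)\setminus\calU(\epsilon')}e^{\ell}\,d\pi_S^u\ \le\ Y:=e^n\int e^{\ell\{\Psi(\Sigma')\}}\,d\mu(\Sigma').
\]
By Fubini's theorem and \eqref{boundary}, $\bbE_0(YI_{\mathcal E})\le e^{-(C_1+2)n}$. Thus $YI_{\mathcal E}\le e^{-(C_1+1)n}$ with probability at least $1-e^{-n}$.

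\emph{Conclusion.} Combine this with \eqref{blockden}. On $\mathcal A_n$ and outside an event of probability $5e^{-n/32}$, the block lies outside $\calU(\epsilon')$ with posterior probability at most $e^{-n}$. There are at most $p=e^{o(n)}$ blocks, so a union bound proves the first claim. The second follows because the truncated posterior is the untruncated one conditioned on $\calU(\epsilon')$. \hfill$\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:critical}}.
(i) Choose $0<\vartheta<1-\sqrt b/2$ with $\vartheta^2\liminf s_0/s_*>1$. Choose constants $\epsilon_0<a'<a<1/\epsilon_0$ and $w>a'-\epsilon$, and put $k=\lceil w/(\vartheta ar)\rceil$. Then $k\asymp1/r\to\infty$. By the definition of $s_*$, we can take $(a,a',w)$ so close to $(1/\epsilon_0,\epsilon_0,\epsilon_0-\epsilon)$ that $k^2/2\le s_0$ for large $n$. In particular, $k\le p$.

Fix an even $d\ge4$. For all large $k$, there is a simple $d$-regular graph on $k$ vertices whose adjacency matrix $\mathbf A$ has norm at most $2\sqrt d$ on the orthogonal complement of the all-ones vector $\mathbf 1$. This follows from the theorem of \citet{friedman}; see \citet[Theorem 1]{bordenave}. Define
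\[
B=aI_k-\frac{a+w-a'}{d}\,\mathbf A+\frac wk\,\mathbf 1\mathbf 1^T .
\]
Its eigenvalue on $\mathbf 1$ is $a'$, and the others are within $2(a+w-a')/\sqrt d$ of $a$. Hence $B\in\calU(\epsilon_0)$ if the constant $d$ is large. Let $\Sigma_0$ be block diagonal, with
\[
m=\min\big(\lfloor2s_0/k^2\rfloor,\lfloor p/k\rfloor\big)\asymp r\min(s_0r,p)
\]
copies of $B$ followed by an identity block. Then $\Sigma_0\in\calU(s_0,\epsilon_0)$.

Two nonadjacent vertices in a copy of $B$ have correlation in $(0,\vartheta r]$. By Lemma \ref{lem:corr}, such a pair is retained with probability at most
\[
61e^{-(1-\vartheta)^2nr^2/2}\le61n^{-2(1-\vartheta)^2}=o(n^{-b/2})=o(r^b).
\]
Let $F$ be the set of ordered pairs of vertices in a common copy that are equal, adjacent, or retained by the screening. By Markov's inequality, w.h.p.
\[
|F|\le mk(d+1)+mk^2r^b\le Cmk^2r^b .
\]
Let $\Sigma\in\calU(\epsilon)$ with $S_0(\Sigma)\subseteq\hat S_r$. Evaluating its quadratic form at the indicator vector of each copy gives $\sum_{(i,j)\in F}\sigma_{ij}\ge\epsilon mk$. On the other hand,
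\[
\sum_{(i,j)\in F}\sigma_{0,ij}=mk(a'-w)+\frac wk|F|=mk\{a'-w+o(1)\}.
\]
Since $a'-w<\epsilon$, the two sums differ by at least $cmk$. By the Cauchy--Schwarz inequality,
\[
\|\Sigma-\Sigma_0\|_F^2\ge(cmk)^2/|F|\gtrsim mr^{-b},
\]
which proves (i).

(ii) Fix $\epsilon_1\in(\epsilon,\epsilon_0)$. By Lemma \ref{lem:screen}(i) and (ii), w.h.p. $\|E\|_{\max}\le Cr$ and $\hat S_r\subseteq S_0$. Call $j$ heavy if $\sum_k|E_{jk}|>\epsilon_0-\epsilon_1$. There are at most $Cs_0r$ heavy indices.

Let $\Gamma$ be $\Sigma_0-E$ with the off-diagonal entries of all heavy rows and columns set to zero. On the other indices, $\Gamma$ differs from a principal submatrix of $\Sigma_0$ by at most $\epsilon_0-\epsilon_1$ in spectral norm. Hence $\Gamma\in\calU(\epsilon_1)$. Each row of $\Sigma_0$ has Euclidean norm at most $1/\epsilon_0$, so
\[
\|\Gamma-\Sigma_0\|_F^2\le\|E\|_F^2+Cs_0r\lesssim s_0r .
\]
With $T=\emptyset$, we get $\calR(\hat S_r,\Gamma)\lesssim ns_0r+p+s_0L\lesssim ns_0r+p$. Theorem \ref{thm:oracle} gives the rate $p/n+s_0r$. Finally, $\|\Sigma-\Sigma_0\|_F^2\le p/\epsilon^2$ on $\calU(\epsilon)$. \hfill$\blacksquare$

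\medskip\noindent
{\bf Proof of Theorem \ref{thm:oracle}}.
Divide the bound of Lemma \ref{lem:num} by that of Lemma \ref{lem:den} with $z=p$. The factor $\mathfrak a$ cancels. With probability at least $1-4e^{-p}$, for all admissible $S$ and $\Gamma$,
\[
\int e^{c_3\Delta(\Sigma)}\,d\pi_S(\Sigma\mid\bfX_n)\le e^{C\calR(S,\Gamma)}.
\]
Markov's inequality gives the result with $M=(C+1)/c_3$. \hfill$\blacksquare$

\section*{Appendix B. Concentration inequalities for correlation coefficients}

\begin{lemma}\label{lem:corr}
Let $\hat\rho$ be the uncentered sample correlation of $n\ge3$ independent mean-zero Gaussian pairs with correlation $\rho\in(-1,1)$. For $t>0$,
\[
\bbP\big(\big||\hat\rho|-|\rho|\big|\ge t\big)\le61e^{-nt^2/2}.
\]
If $\rho=0$, the constant $61$ may be replaced by $4/(t\sqrt n)$.
\end{lemma}

\noindent{\bf Proof}.
The last statement is Lemma 1 of \citet{sbm}. For the first, we may assume unit variances, $t\le1$ and $\rho=\sin\phi$ with $0\le\phi<\pi/2$. Write the two data vectors as $x$ and $x\sin\phi+y\cos\phi$, where $x$ and $y$ are independent standard Gaussian vectors. Let $\xi_1$ be the length of $x$, let $\xi_0$ be the coordinate of $y$ along $x$, and let $\xi_2$ be the length of the rest of $y$. These are independent with laws $\chi_n$, $N(0,1)$ and $\chi_{n-1}$. For $0\le\psi<\pi/2$, the difference $\hat\rho-\sin\psi$ has the sign of
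\[
F=(\xi_1\sin\phi+\xi_0\cos\phi)\cos\psi-\xi_2\cos\phi\sin\psi .
\]
This has the law of a $1$-Lipschitz function of a standard Gaussian vector. Since $\sqrt{k-1}\le\bbE\chi_k\le\sqrt k$, we have $|\bbE F-\sqrt n\sin(\phi-\psi)|\le3/\sqrt n$. Also $|\sin(\phi-\psi)|\ge|\sin\phi-\sin\psi|$. By Gaussian concentration, $\bbP(\hat\rho\ge\rho+t)$ and, when $t\le\rho$, $\bbP(\hat\rho\le\rho-t)$ are each at most
\[
\exp\big\{-(\sqrt n\,t-3/\sqrt n)_+^2/2\big\}\le e^3e^{-nt^2/2}.
\]
Changing the sign of $\xi_0$ shows that $\bbP(\hat\rho\le-\rho-t)\le\bbP(\hat\rho\ge\rho+t)$. The result follows from $3e^3<61$. \hfill$\blacksquare$

\begin{lemma}\label{lem:screen}
Under (A1), the following hold w.h.p.
\begin{enumerate}
\item[(i)] $\hat S_r$ contains every pair with $|\rho_{0,jk}|>r+3\sqrt{L/n}$, and $\|E\|_{\max}\le(r+3\sqrt{L/n})/\epsilon_0$.
\item[(ii)] If $r\ge2\sqrt{L/n}$, then $\hat S_r\subseteq S_0$.
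\item[(iii)] If $0\le\epsilon<\epsilon_0$ and (A3) holds, then $\|E\|_{\max}\lesssim\sqrt{L/n}$ and $\Sigma_0-E\in\calU(\epsilon_1)$ for a constant $\epsilon_1\in(\epsilon,\epsilon_0)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}.
By Lemma \ref{lem:corr} and a union bound, (i) and (ii) fail with probabilities $O(p^2e^{-9L/2})$ and $O(L^{-1/2})$. Under (A3c), the same argument shows that $E\ne0$ with probability $O(p^2e^{-C_{\min}^2L/2})=o(1)$.

Under (A3a) or (A3b), the entrywise bound in (iii) follows from (i). Under (A3b), the absolute row sums of $E$ are then $o(1)$, and so is $\|E\|$. Under (A3a), Lemma \ref{lem:corr} gives $\bbE_0(|\hat\rho_{jk}|-|\rho_{0,jk}|)^2\le C/n$, whence
\[
\epsilon_0\|E\|_F\le\sqrt{2s_0}\,r+\Big\{2\sum_{(j,k)\in S_0}(|\hat\rho_{jk}|-|\rho_{0,jk}|)^2\Big\}^{1/2}=\sqrt{2s_0}\,r+o_{\bbP_0}(1).
\]
In every case, w.h.p. $\|E\|\le\epsilon_0-\epsilon_1$ for a constant $\epsilon_1\in(\epsilon,\epsilon_0)$. Weyl's inequality and $\epsilon_0-\epsilon_1\le1/\epsilon_1-1/\epsilon_0$ finish the proof. \hfill$\blacksquare$

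\section*{Appendix C. Auxiliary results}

We work under the assumptions of Theorem \ref{thm:oracle}, except that $L$ may be any number in $[\log(n\vee p),n]$. Constants depend only on $\epsilon,\epsilon_1,\epsilon_0,\lambda,A$ and $\alpha$. Put $\beta=\sqrt\alpha\in(1/2,1)$. Let $\calK$ be the set of symmetric matrices with spectrum in $[\epsilon/2,2/\epsilon]$. For $G\in\calK$ and symmetric $H$, define
\[
\dot\ell_G(H)=\frac n2\tr\{G^{-1}HG^{-1}(\hat\Sigma-G)\},\qquad W_G=G^{-1}\hat\Sigma G^{-1}.
\]

\begin{lemma}\label{lem:lik}
There are $c_1,c_2,t_0>0$ such that the following hold for all $G\in\calK$.
\begin{enumerate}
\item[(a)] If $G+H\in\calK$, then
$-Cn\tr(H^2W_G)\le\ell(G+H)-\ell(G)-\dot\ell_G(H)\le Cn\|H\|_F^2$.
\item[(b)] If $\|H\|\le c_1$, then
$\bbE_0e^{\beta\{\ell(G)+\dot\ell_G(H)\}}\le\exp\{-c_2\Delta(G)+Cn\|H\|_F^2\}$.
\item[(c)] $\bbE_0e^{-t_0\ell(G)}\le e^{C\Delta(G)}$, and $\bbE_0e^{t_0\tr(VW_G)}\le e^{C\tr V}$ for every diagonal $V$ with entries in $[0,2n]$.
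\end{enumerate}
\end{lemma}

\noindent{\bf Proof}.
We have $(G+H)^{-1}=G^{-1}-G^{-1}HG^{-1}+G^{-1}H(G+H)^{-1}HG^{-1}$. So the middle expression in (a) equals
\[
\frac n2\big\{\tr(G^{-1}H)-\log\det(I+G^{-1}H)\big\}-\frac n2\tr\big\{H(G+H)^{-1}HW_G\big\}.
\]
The eigenvalues of $I+G^{-1}H$ lie in a fixed compact subset of $(0,\infty)$, so the first braces lie in $[0,C\|H\|_F^2]$. The last trace lies in $[0,C\tr(H^2W_G)]$. This proves (a).

Let $\mu_i$ be the eigenvalues of $G^{-1}\Sigma_0$. They also lie in a fixed compact subset of $(0,\infty)$, and $n\sum_i(\mu_i-1)^2\asymp\Delta(G)$. Gaussian integration gives
\[
\log\bbE_0e^{t\ell(G)}=\frac n2\sum_i\{t\log\mu_i-\log(1-t+t\mu_i)\}.
\]
As a function of $\mu_i$, the summand vanishes at $1$ together with its derivative, and its second derivative there is $t^2-t$. For fixed $t\in(0,1)$ it is negative elsewhere, so the display is at most $-c\Delta(G)$. For small $t<0$, the display is at most $C\Delta(G)$.

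Next, $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. Hence, for symmetric $B$ with $\|B\|\le\epsilon_0/2$,
\begin{equation}\label{mgf}
\bbE_0\exp\Big[\frac n2\tr\{B(\hat\Sigma-\Sigma_0)\}\Big]\le e^{Cn\|B\|_F^2}.
\end{equation}
Taking $B=2t_0G^{-1}VG^{-1}/n$ completes (c).

For (b), let $t=(1+\beta)/2$ and $1/t+1/v=1/\beta$. If $c_1$ is small, \eqref{mgf} applies to $B=vG^{-1}HG^{-1}$ and gives
\[
\log\bbE_0e^{v\dot\ell_G(H)}\le Cn\|H\|_F^2+C\sqrt{n\Delta(G)}\,\|H\|_F .
\]
Apply H\"older's inequality with exponents $t/\beta$ and $v/\beta$, and absorb the cross term by the arithmetic-geometric mean inequality. \hfill$\blacksquare$

\medskip
We now fix
\[
c_0=\min\Big(\frac{c_1}3,\frac\epsilon4,\frac{\epsilon_1-\epsilon}4\Big),\qquad
c_3=\frac{c_2}6,\qquad
K_0=\max\Big\{\frac1{\epsilon_0},\Big(\frac{4A+2}{c_3}\Big)^{1/2}\Big\}.
\]
The letter $\omega$ denotes a position on or above the diagonal. Let $\calJ$ consist of $T$ and the diagonal positions, and put $D=|\calJ|=p+|T|$. Let $d_j$ be one plus the degree of $j$ in $T$, and let $V={\rm diag}(d_j)$. The rows of $\Sigma_0$ have Euclidean norm at most $1/\epsilon_0$, so $d_j\le1+n/L\le2n$. Also $\tr V\le2D$.

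We use Corollary 3.3 of \citet{bandeira}: if a symmetric matrix has independent centered entries with $|H_{jk}|\le b_{jk}$, then
\[
\bbE\|H\|\lesssim\max_j\Big(\sum_kb_{jk}^2\Big)^{1/2}+\max_{j,k}b_{jk}\sqrt{\log p}
\]
with a universal constant. If the entries vanish outside $\calJ$ and are bounded by $\delta$, this gives $\bbE\|H\|\le C_0\delta\sqrt n/2$ for a universal $C_0\ge1$. Set
\[
\delta=\frac{c_0}{C_0\sqrt n},\qquad\eta=\frac{c_0}{p+\sqrt n},\qquad x=\frac\tau\eta .
\]
Let $\mathcal B$ be the set of symmetric matrices that vanish outside $\calJ$ and satisfy $\|H\|_{\max}\le\delta$ and $\|H\|\le c_0$. By Markov's inequality, any random matrix of the kind just described satisfies
\begin{equation}\label{half}
\bbP(H\in\mathcal B)\ge1/2 .
\end{equation}
Let $\mathcal L$ be the finite set of $G\in\calK$ with entries in $\delta\mathbb Z$ on $\calJ$ and in $\eta\mathbb Z$ elsewhere.

\begin{lemma}\label{lem:round}
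Every $\Sigma\in\calU(\epsilon)$ has a measurable decomposition $\Sigma=G+H_1+H_2$ with $G\in\mathcal L$ and $H_1\in\mathcal B$. Here $H_2$ vanishes on $\calJ$, $\|H_2\|\le c_0$, and for $\omega\notin\calJ$ the entry $G_\omega$ is $\sigma_\omega$ rounded toward zero to $\eta\mathbb Z$.
\end{lemma}

\noindent{\bf Proof}.
Round the entries in $\calJ$ independently and without bias to adjacent points of $\delta\mathbb Z$. By \eqref{half}, some outcome leaves an error in $\mathcal B$. Take the first such outcome in a fixed enumeration. Since $\|H_2\|\le p\eta\le c_0$, we have $\|G-\Sigma\|\le2c_0\le\epsilon/2$, and so $G\in\calK$. \hfill$\blacksquare$

\medskip
For $\omega\in\calJ$, let $g_\omega$ be the prior density of $\sigma_\omega$, which is exponential on the diagonal and equals $h$ on $T$. Put
\[
a_\omega=\frac1{\sqrt n}\ \text{ on the diagonal},\qquad
a_\omega=\frac{\tau}{\sqrt n\,\sigma_{0,\omega}^2}\ \text{ on }T,\qquad
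\mathfrak a=\prod_{\omega\in\calJ}a_\omega .
\]

\begin{lemma}\label{lem:prior}
Let $\sigma\sim h$.
\begin{enumerate}
\item[(a)] $\bbE|\sigma|^\beta\le C\tau^\beta$, and $\bbE\min(1,\sigma^2/y^2)\le4\tau/y$ for all $y>0$.
\item[(b)] $\bbP(|\sigma|\le\eta)\ge e^{-Cx^\alpha}$ and $\bbE(\sigma^2\mid|\sigma|\le\eta)\le C\eta^2x^\alpha$.
\item[(c)] For $\omega\in\calJ$ and real $y$, $\int_{y-\delta}^{y+\delta}g_\omega\le Ca_\omega e^{c_3n(y-\sigma_{0,\omega})^2}$.
\item[(d)] For $\omega\in\calJ$ and $\Sigma\in\calU(\epsilon)$, $g_\omega(\sigma_\omega)\ge c\sqrt n\,a_\omega e^{-n(\sigma_\omega-\sigma_{0,\omega})^2}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}.
By Theorem 1 of \citet{carvalho}, $(2\pi^3)^{1/2}\tau h(y)$ lies between $\frac12\log(1+4\tau^2/y^2)$ and $\log(1+2\tau^2/y^2)$. Therefore
\begin{equation}\label{hs}
c\tau/(y^2+\tau^2)\le h(y)\le\tau/y^2 .
\end{equation}
Integration gives (a). If $x\le1/4$, then (b) follows from $\bbP(|\sigma|>\eta)\le2x$ and $\bbE\{\sigma^2I(|\sigma|\le\eta)\}\le2\eta^2x$. If $x>1/4$, it follows from $\bbP(|\sigma|\le\eta)\ge c/x$ and the trivial bound $\eta^2$.

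Parts (c) and (d) are immediate on the diagonal. Let $\omega\in T$ and $\theta=\sigma_{0,\omega}$, so that $4\delta\le n^{-1/2}\le|\theta|\le1/\epsilon_0$. If $|y-\theta|\le|\theta|/2$, then $h\le16\tau/\theta^2$ on $[y-\delta,y+\delta]$. Otherwise,
\[
a_\omega e^{c_3n(y-\theta)^2}\ge\epsilon_0^2\tau n^{-1/2}e^{c_3K_0^2L/4}\ge\epsilon_0^2 .
\]
Either case gives (c). Part (d) follows from \eqref{hs} and $y^2+\tau^2\le3\theta^2\{1+n(y-\theta)^2\}$. \hfill$\blacksquare$

\begin{lemma}\label{lem:num}
With probability at least $1-2e^{-p}$, for all $S\supseteq T$,
\[
\int_{\calU(\epsilon)}e^{\ell+c_3\Delta}\,d\pi_S^u\le\mathfrak a\,e^{C\{D+\kappa(S)\}}.
\]
\end{lemma}

\noindent{\bf Proof}.
\emph{Reduction to a finite sum.} The set $\mathcal B$ is the unit ball of a norm on a $D$-dimensional space, so it has a $1/2$-net of at most $5^D$ points in that norm. Let $\mathcal N\subseteq2\mathcal B$ be this net multiplied by two. Every linear functional $f$ satisfies $\sup_{\mathcal B}f\le\frac12\max_{\mathcal N}f+\frac12\sup_{\mathcal B}f$, and hence $\sup_{\mathcal B}f\le\max_{\mathcal N}f$.

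Decompose $\Sigma\in\calU(\epsilon)$ as in Lemma \ref{lem:round}. By Lemma \ref{lem:lik}(a) and $n\|H_1\|_F^2\le2D$,
\[
\ell(\Sigma)+c_3\Delta(\Sigma)\le\ell(G)+2c_3\Delta(G)+\max_{U\in\mathcal N}\dot\ell_G(U+H_2)+CD+Cn\|H_2\|_F^2 .
\]
Given $\Sigma$, draw a symmetric matrix $Z$ that vanishes on $\calJ$. Independently for $\omega\notin\calJ$, let $Z_\omega=\eta\,{\rm sign}(\sigma_\omega)$ with probability $|H_{2,\omega}|/\eta$, and $Z_\omega=0$ otherwise. Then $\bbE_ZZ=H_2$ and $\|Z\|\le c_0$. Put
\[
R=\{\omega\notin\calJ:(G_\omega,Z_\omega)\ne(0,0)\},
\]
so that $n\|Z\|_F^2\le2|R|$. The upper bound above is convex in $H_2$. Jensen's inequality gives
\begin{equation}\label{jensen}
e^{\ell(\Sigma)+c_3\Delta(\Sigma)}\le e^{CD}\sum_{U\in\mathcal N}\bbE_Z\exp\{\ell(G)+\dot\ell_G(U+Z)+2c_3\Delta(G)+C|R|\}.
\end{equation}

Let $w$ be the probability mass function of $(G_\omega,Z_\omega)$ when $\omega\notin\calJ$ and $\sigma_\omega\sim h$. Under $\pi_S^u$, consider the event that $\Sigma\in\calU(\epsilon)$ and a given pair $(G,Z)$ is produced. It requires $|\sigma_\omega-G_\omega|\le\delta$ on $\calJ$. By independence and Lemma \ref{lem:prior}(c), its probability is at most
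\[
\mathfrak a\,e^{CD+c_3\Delta(G)}\,I(R\subseteq S\setminus T)\prod_{\omega\in R}w(G_\omega,Z_\omega).
\]
For $0<\zeta\le1$, the indicator is at most $\zeta^{|R|-|S\setminus T|}$. Integrating \eqref{jensen} yields
\begin{equation}\label{dominate}
\int_{\calU(\epsilon)}e^{\ell+c_3\Delta}\,d\pi_S^u\le\mathfrak a\,e^{CD}\zeta^{-|S\setminus T|}\,Y_\zeta,
\end{equation}
where
\[
Y_\zeta=\sum_{G,U,Z}e^{\ell(G)+\dot\ell_G(U+Z)+3c_3\Delta(G)}\prod_{\omega\in R}\{C\zeta\,w(G_\omega,Z_\omega)\}.
\]
The sum runs over $G\in\mathcal L$, $U\in\mathcal N$, and all symmetric $Z$ that vanish on $\calJ$ and have entries in $\{0,\pm\eta\}$. It does not depend on $S$.

\emph{A fractional moment.} We have $\|U+Z\|\le3c_0\le c_1$ and $n\|U+Z\|_F^2\le8D+2|R|$. Use the subadditivity of $y\mapsto y^\beta$, Lemma \ref{lem:lik}(b) and $3c_3=c_2/2$ to obtain
\begin{align*}
\bbE_0Y_\zeta^\beta
&\le e^{CD}\sum_{G,Z}e^{-c_2\Delta(G)/2}\prod_{\omega\in R}\{C\zeta^\beta w(G_\omega,Z_\omega)^\beta\}\\
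&\le e^{CD}\Big\{1+C\zeta^\beta\sum_{(y,z)\ne(0,0)}w(y,z)^\beta\Big\}^{p^2}.
\end{align*}
In the second line, we kept only the positions in $\calJ$ in $\Delta(G)$ and summed over each position separately, using $\sup_\theta\sum_{y\in\delta\mathbb Z}e^{-c_2n(y-\theta)^2/2}\le C$.

By Lemma \ref{lem:prior}(a), $w(0,\pm\eta)\le\bbE\min(1,|\sigma|/\eta)\le Cx^\beta$. By \eqref{hs}, $w(i\eta,z)\le x/i^2$ for integers $i\ne0$. Since $\beta>1/2$, the last sum is at most $C(x^\alpha+x^\beta)$.

For $\zeta=1$, the inequality $\log\{1+C(x^\alpha+x^\beta)\}\le C'x^\alpha$, valid for all $x>0$, gives $\bbE_0Y_1^\beta\le\exp(CD+Cp^2x^\alpha)$. For $\zeta=e^{-6L}$, the bounds $\zeta^\beta\le p^{-3}$ and $x\le Cp$ give $\bbE_0Y_\zeta^\beta\le e^{CD}$. With probability at least $1-2e^{-p}$, both values of $\zeta$ satisfy $Y_\zeta^\beta\le e^p\,\bbE_0Y_\zeta^\beta$. Substituting them into \eqref{dominate} gives the two terms of $\kappa(S)$. \hfill$\blacksquare$

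\begin{lemma}\label{lem:den}
Let $z>0$. With probability at least $1-e^{-z}-e^{-np}$, for all $S\supseteq T$ and all $\Gamma\in\calU(\epsilon_1)$ with $S_0(\Gamma)\subseteq S$,
\[
\int_{\calU(\epsilon)}e^{\ell}\,d\pi_S^u\ge\mathfrak a\,e^{-C\{\calR(S,\Gamma)+z\}}.
\]
\end{lemma}

\noindent{\bf Proof}.
Write $k(G)=|S_0(G)\setminus T|$. An entry of $G\in\mathcal L$ outside $\calJ$ takes at most $C/\eta\le Ce^L$ values, so
\[
\sum_{G\in\mathcal L}e^{-\Delta(G)-3k(G)L}\le C^D(1+Ce^{-2L})^{p^2}\le e^{CD}.
\]
Combine Lemma \ref{lem:lik}(c), Markov's inequality and a union bound with these weights. With probability at least $1-e^{-z}$,
\begin{equation}\label{uniform}
\max\{-\ell(G),\tr(VW_G)\}\le C\{\Delta(G)+D+k(G)L+z\}\quad\text{for all }G\in\mathcal L .
\end{equation}
Since $\bbP(\chi^2_{np}>5np)\le e^{-np}$, we also have $\tr\hat\Sigma\le5p/\epsilon_0$ with probability at least $1-e^{-np}$. This implies $\tr W_G\le Cp$ on $\calK$. We work on these two events, and the rest of the argument is deterministic.

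Given $S$ and $\Gamma$, let $G$ be the lattice point assigned to $\Gamma$ by Lemma \ref{lem:round}. Then
\[
S_0(G)\subseteq S,\qquad k(G)\le k(\Gamma),\qquad\Delta(G)\le2\Delta(\Gamma)+4D+4k(\Gamma).
\]
Let $Q=S\setminus T$ if $\kappa(S)=|S\setminus T|L$, and $Q=S_0(G)\setminus T$ otherwise. Put $Q'=S\setminus(T\cup Q)$. Then $|Q|L\le k(\Gamma)L+\kappa(S)$, the matrix $G$ vanishes on $Q'$, and $p^2x^\alpha\le C\kappa(S)$ whenever $Q'\ne\emptyset$.

Let $H$ be a symmetric matrix with independent entries that are
\begin{itemize}
\item uniform on $[-\delta,\delta]$ for positions in $\calJ$,
\item uniform on $[-\eta/p,\eta/p]$ for positions in $Q$,
\item distributed as $h$ conditioned on $[-\eta,\eta]$ for positions in $Q'$,
\end{itemize}
and zero elsewhere. The matrix $n\,\bbE H^2$ is diagonal. By Lemma \ref{lem:prior}(b), its $j$th entry is at most $2d_j+C\kappa(S)/p$.

Let $\nu$ be the law of $G+H$ conditioned on the event that the $\calJ$-part of $H$ lies in $\mathcal B$. This event is invariant under $H\mapsto-H$, and it has probability at least $1/2$ by \eqref{half}. On it, $\|G+H-\Gamma\|\le4c_0\le\epsilon_1-\epsilon$, so $\nu$ is carried by $\calU(\epsilon)$. The linear term in Lemma \ref{lem:lik}(a) has mean zero under $\nu$, and the conditioning at most doubles the mean of $\tr(H^2W_G)\ge0$. Using \eqref{uniform},
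\[
\int\ell\,d\nu\ge\ell(G)-C\tr(VW_G)-C\frac{\kappa(S)}p\tr W_G\ge-C\{\calR(S,\Gamma)+z\}.
\]
Next, apply Lemma \ref{lem:prior}(d) on $\calJ$, the bound $h\ge c\tau\ge ce^{-AL}$ from \eqref{hs} on $Q$, and Lemma \ref{lem:prior}(b) on $Q'$. This gives, $\nu$-almost surely,
\[
\log\frac{d\nu}{d\pi_S^u}\le-\log\mathfrak a+2\Delta(G)+C(D+|Q|L+|Q'|x^\alpha)\le-\log\mathfrak a+C\calR(S,\Gamma).
\]
By Jensen's inequality,
\[
\log\int_{\calU(\epsilon)}e^\ell\,d\pi_S^u\ge\int\Big(\ell-\log\frac{d\nu}{d\pi_S^u}\Big)\,d\nu ,
\]
and the two preceding bounds complete the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Bandeira and van Handel(2016)]{bandeira}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506, 2016.

\bibitem[Banerjee and Ghosal(2015)]{banerjee}
S.~Banerjee and S.~Ghosal. Bayesian structure learning in graphical models. \emph{J. Multivariate Anal.}, 136:147--162, 2015.

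\bibitem[Bickel and Levina(2008)]{bickel}
P.~J. Bickel and E.~Levina. Covariance regularization by thresholding. \emph{Ann. Statist.}, 36:2577--2604, 2008.

\bibitem[Bordenave(2020)]{bordenave}
C.~Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 53, 2020. arXiv:1502.04482.

\bibitem[Cai and Liu(2011)]{cai}
T.~Cai and W.~Liu. Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:672--684, 2011.

\bibitem[Carvalho et~al.(2010)]{carvalho}
C.~M. Carvalho, N.~G. Polson, and J.~G. Scott. The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480, 2010.

\bibitem[Damase and Pascoe(2026)]{damase}
S.~S. Damase and J.~E. Pascoe. On positive definite thresholding of correlation matrices. arXiv:2603.11040, 2026.

\bibitem[Davidson and Szarek(2001)]{davidson}
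K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366, 2001.

\bibitem[Donnet et~al.(2018)]{donnet}
S.~Donnet, V.~Rivoirard, J.~Rousseau, and C.~Scricciolo. Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. \emph{Bernoulli}, 24:231--256, 2018.

\bibitem[Friedman(2008)]{friedman}
J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem[Ghosal et~al.(2000)]{ggv}
S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem[Guillot and Rajaratnam(2012)]{guillot}
D.~Guillot and B.~Rajaratnam. Retaining positive definiteness in thresholded matrices. \emph{Linear Algebra Appl.}, 436:4143--4160, 2012.

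\bibitem[Kumar et~al.(2026)]{kumar}
S.~Kumar, P.~Sarkar, K.~Tian, and P.~Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

\bibitem[Lam and Fan(2009)]{lam}
C.~Lam and J.~Fan. Sparsistency and rates of convergence in large covariance matrix estimation. \emph{Ann. Statist.}, 37:4254--4278, 2009.

\bibitem[Lee et~al.(2021)]{bm}
K.~Lee, S.~Jo, and J.~Lee. The beta-mixture shrinkage prior for sparse covariances with posterior minimax rates. arXiv:2101.04351, 2021. Revised version in \emph{J. Multivariate Anal.}, 192:105067, 2022.

\bibitem[Lee et~al.(2022)]{sbm}
K.~Lee, S.~Jo, K.~Lee, and J.~Lee. Scalable and optimal Bayesian inference for sparse covariance matrices via screened beta-mixture prior. arXiv:2206.12773, 2022.

\bibitem[Lee and Lee(2023)]{ppp}
K.~Lee and J.~Lee. Post-processed posteriors for sparse covariances. \emph{J. Econometrics}, 236:105475, 2023.

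\bibitem[Pati et~al.(2014)]{pati}
D.~Pati, A.~Bhattacharya, N.~S. Pillai, and D.~Dunson. Posterior contraction in sparse Bayesian factor models for massive covariance matrices. \emph{Ann. Statist.}, 42:1102--1130, 2014.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5, 1981.

\bibitem[Rigollet and Tsybakov(2012)]{rigollet}
P.~Rigollet and A.~B. Tsybakov. Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210, 2012.

\bibitem[Sagar et~al.(2021)]{sagar}
K.~Sagar, S.~Banerjee, J.~Datta, and A.~Bhadra. Precision matrix estimation under the horseshoe-like prior-penalty dual. arXiv:2104.10750, 2021.

\bibitem[Walker et~al.(2007)]{walker}
S.~G. Walker, A.~Lijoi, and I.~Pr\"unster. On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.}, 35:738--746, 2007.

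\bibitem[Wang(2015)]{wang}
H.~Wang. Scaling it up: stochastic search structure learning in graphical models. \emph{Bayesian Anal.}, 10:351--377, 2015.

\bibitem[Xue et~al.(2012)]{xue}
L.~Xue, S.~Ma, and H.~Zou. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. \emph{J. Amer. Statist. Assoc.}, 107:1480--1491, 2012.

\end{thebibliography}
\end{document}
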